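# Which Information Structures Admit Common Information Belief based Dynamic Programs? A Classification for Zero-sum Games between Teams of Players with Perfect Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kartik, Nayyar and Mitra gave a dynamic program over the common information belief (CIB) that bounds the upper value of a finite, finite-horizon zero-sum game between two teams. They showed that the bound is exact in certain cases. We find all information structures on which it is exact for every game, assuming that each player has perfect recall and randomizes independently. Three conditions on the information sets divide the structures into three types. On the first type the program is always exact. On the second type its error can approach the whole range of the cost, but a modified CIB based program is always exact. On the third type, two games can have the same initial stages and the same continuation value at every belief, while their upper values are near opposite ends of the cost range. Hence no recursion on continuation values as functions of the CIB works on that type. In our counterexamples the alphabets grow as the error approaches its maximum.

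## I. Introduction

The common information approach [2] converts a cooperative team problem into a Markov decision process. Its state is the *common information belief* (CIB), the conditional law of the system state and the private information given what all players know. Its actions are *prescriptions*, which tell each player how to use its private information.

Kartik, Nayyar and Mitra [1] carried this approach over to a zero-sum game $\mathscr G$ between two teams. They introduced an expanded game $\mathscr G_e$ in which past prescriptions are public, and solved it by dynamic programming. They proved that the lower and upper values satisfy
$$S^l(\mathscr G)\le S^l(\mathscr G_e)\le S^u(\mathscr G_e)\le S^u(\mathscr G).$$
The last inequality is an equality if $\mathscr G$ has a value. It is also an equality if only the minimizing team controls the CIB, as happens when the maximizing team's information and actions become public after one step.

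We ask how far this exactness extends. The difficulty is that the dynamic program shows the minimizer the earlier prescriptions of its opponent, whereas the real minimizer sees at most the actions they produced. We determine exactly which information structures make this difference harmless. We also determine when a better recursion on the CIB can remove it.

*a) Related Work on Games:* CIB based programs for two-player zero-sum games appear in [3], and for games with strategy-independent beliefs in [4]. These works and [1] give sufficient conditions. For two players with perfect recall, announcing prescriptions preserves the value but can produce exploitable strategies [5]. Our concern is the value itself. Tang et al. [6] show that equilibria based on compressed information need not exist in general-sum games among teams. Gossner and Hörner [9] characterize the signal structures for which a repeated game and its stage game have the same min-max payoff for all payoffs. Their question has a form similar to ours but concerns a different quantity.

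We borrow several ideas.

- Our modified program randomizes over pure prescriptions, as the coordinators in [6] do.
- Giving players the teammate actions that they could deduce is the classical operation of inflation; see [11].
- Condition 1 below is a delayed form of the common external information property of [10].
- Our matching and coordination games build on the known loss from independent randomization [7], [8].
- Our index game is modeled on the index problem in one-way communication [12].
- Our harmonic game uses noise spread over many scales, an idea from lower bounds for channel simulation [13], [14].

*b) Contributions:* For finite games in which each player has perfect recall and randomizes independently, we prove the following. (i) We give necessary and sufficient conditions on the information structure for the program of [1] to compute the upper value of every game. They cover structures that neither criterion of [1] covers. (ii) For total costs in $[0,1]$, the worst-case error of that program on a given structure is either 0 or 1. (iii) A modified CIB based program is exact on a strictly larger class of structures. (iv) Outside this larger class, the initial stages and the continuation value function do not determine the upper value, even approximately.

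*c) Notation:* We write $[m]=\{1,\dots,m\}$ and $X_{1:t}=(X_1,\dots,X_t)$. Players of Team 1 are denoted by $k,k'$, players of Team 2 by $a,b$, and arbitrary players by $\ell$. The joint action of Team $i$ at time $t$ is $U_t^i$.

## II. Problem Formulation

We use the model of [1]. Team 1 has $N_1\ge1$ players and minimizes. Team 2 has $N_2\ge1$ players and maximizes. At each time $t\le T$ there is a state $X_t$, and for each player $\ell$ an observation $Y_t^\ell$ and an action $U_t^\ell$. All players act simultaneously. The next state is a function of the current state, the current actions and noise. Each observation is a function of the current state, the previous actions and noise. The initial state and the noises are independent, and all alphabets are finite.

*a) Information Structure:* An information structure $\mathcal I$ consists of $T$, $N_1$, $N_2$ and, for each $\ell$ and $t$, the set $I_t^\ell$ of variables available to $\ell$ at time $t$. These are chosen among all observations up to time $t$ and all actions before time $t$.

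**Assumption 1.** Each player has perfect recall: $I_t^\ell\cup\{U_t^\ell\}\subseteq I_{t+1}^\ell$. An observation that is ever available to a player is available to some player when it is generated.

We make this assumption throughout. It implies Assumption 1 of [1]. The common information is $C_t=\bigcap_\ell I_t^\ell$. The private information of $\ell$ is $I_t^\ell\setminus C_t$, and $P_t^i$ collects the private information of Team $i$.

A *game on* $\mathcal I$ is any choice of alphabets, dynamics, observation kernels and costs $c_t(X_t,U_t^1,U_t^2)$. Alphabets may depend on time and may be singletons. A game is *normalized* if its total cost always lies in $[0,1]$.

*b) Strategies and Values:* A control law of player $\ell$ at time $t$ maps realizations of $I_t^\ell$ to distributions over its actions. It is *pure* if these distributions are degenerate. Players randomize independently. Let $g_t^i$ collect the laws of Team $i$ at time $t$, let $g^i=g^i_{1:T}$, and let $J(g^1,g^2)$ be the expected total cost. The upper value is
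$$S^u(\mathscr G)=\min_{g^1}\max_{g^2}J(g^1,g^2).$$
Since $J$ is affine in each control law, the inner maximum is attained at a pure strategy.

We state our results for upper values. Exchanging the teams and reflecting the cost gives the corresponding results for lower values.

## III. Two Dynamic Programs

### A. The Program of the Expanded Game

A prescription of Team $i$ gives each member a map from its private information to distributions over its actions. We identify it with the resulting product kernel $\gamma^i(u^i\mid p^i)$.

Let $\pi$ be a distribution of $(X_t,P_t^{1:2})$. Together with prescriptions $\gamma^{1:2}$, it determines the expected cost $\tilde c_t(\pi,\gamma^{1:2})$ and the law of $Z_{t+1}=C_{t+1}\setminus C_t$. It also determines the conditional law $F_t(\pi,\gamma^{1:2},z)$ of $(X_{t+1},P^{1:2}_{t+1})$ given $Z_{t+1}=z$. Starting from $V^u_{T+1}=0$, set
$$
\begin{aligned}
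w_t(\pi,\gamma^{1:2})&=\tilde c_t(\pi,\gamma^{1:2})+\mathbb E\big[V^u_{t+1}(F_t(\pi,\gamma^{1:2},Z_{t+1}))\big],\\
V_t^u(\pi)&=\min_{\gamma^1}\max_{\gamma^2}w_t(\pi,\gamma^{1:2}).
\end{aligned}\tag{1}
$$
The functions $V_t^l$ are defined in the same way with max-min in place of min-max. The CIB $\Pi_t$ is the conditional law of $(X_t,P_t^{1:2})$ given $C_t$ under the control laws used before $t$. By [1, Theorems 1 and 2],
$$S^u(\mathscr G_e)=\mathbb E[V_1^u(\Pi_1)]\le S^u(\mathscr G).\tag{2}$$

### B. The Correlated Program

The *closure* $\hat{\mathscr G}$ of $\mathscr G$ is the same game with $I_t^a$ replaced by $\hat I_t^a=I_t^a\cup\{U^2_{1:t-1}\}$ for each player $a$ of Team 2.

The *correlated program* is (1) for $\hat{\mathscr G}$, with $\gamma^2$ ranging over the convex hull of the product kernels. Denote its value functions by $V_t^c$, and let $S^c(\mathscr G)=\mathbb E[V_1^c(\Pi_1)]$. The prescription sets remain compact, so the extrema are attained by the argument of [1, Lemma 2]. A *correlated law* of Team 2 assigns one kernel from this convex hull to each realization of the common information.

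**Lemma 1** (Proof in App. A). *For every game,*
$$S^u(\mathscr G_e)=\min_{g_1^1}\max_{g_1^2}\ \min_{g_2^1}\max_{g_2^2}\cdots\min_{g_T^1}\max_{g_T^2}J(g^1,g^2).\tag{3}$$
*The same expression for $\hat{\mathscr G}$, with each $g_t^2$ ranging over correlated laws, equals $S^c(\mathscr G)$.*

## IV. Classification of Information Structures

### A. Three Conditions

A variable is *external* if it is an observation or an action of Team 1.

**Definition 1.** A player $a$ of Team 2 is *exposed* at time $t<T$ if $I_t^a\cup\{U_t^a\}\subseteq I_{t+1}^k$ for every player $k$ of Team 1. Otherwise it is *concealed* at time $t$.

Each of the following conditions is required to hold for all $t<T$.

**Condition 1.** For all players $a,b$ of Team 2, every external variable in $I_t^a$ belongs to $I_{t+1}^b$.

**Condition 2.** If $N_1\ge2$, every player of Team 2 is exposed at time $t$.

**Condition 3.** If $a$ is concealed at time $t$ and $b\ne a$ is its teammate, then

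- (i) $U_t^a\in I_{t+1}^b$;
- (ii) $b$ is exposed at time $t$;
- (iii) every external variable in $I_t^b$ belongs to $I_t^a$.

### B. Exactness of the Expanded Game

**Theorem 1** (Proof in Apps. B and D). *Let $\mathcal I$ satisfy Assumption 1.*

*(i) If Conditions 1–3 hold, then $S^u(\mathscr G_e)=S^u(\mathscr G)$ for every game on $\mathcal I$.*

*(ii) If any of them fails, then for every $\epsilon>0$ there is a normalized game on $\mathcal I$ with*
$$S^u(\mathscr G_e)\le\epsilon\qquad\text{and}\qquad S^u(\mathscr G)\ge1-\epsilon.$$

### C. Other Recursions on the CIB

Theorem 1 concerns one program. To treat other programs, we compare games that continuation values cannot distinguish.

**Definition 2.** Two games on $\mathcal I$ are *twins* if, for some $t<T$:

1. they have the same initial distribution, and the same alphabets and kernels for states and observations up to time $t+1$;
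2. they have the same action sets and costs up to time $t$, and zero costs after time $t+1$;
3. the functions $V^u_{t+1}$ and $V^l_{t+1}$ of the two games are all equal on the entire belief simplex.

Thus the game that remains at time $t+1$ has a value at every belief, and twins agree on it.

**Theorem 2** (Proof in Apps. B and D). *Let $\mathcal I$ satisfy Assumption 1.*

*(i) If Conditions 1 and 2 hold, then $S^c(\mathscr G)=S^u(\mathscr G)$ for every game on $\mathcal I$.*

*(ii) If either fails, then for every $\epsilon>0$ there are normalized twins $\mathscr G,\mathscr G'$ on $\mathcal I$, whose closures are also twins, with*
$$S^u(\mathscr G')\le\epsilon\qquad\text{and}\qquad S^u(\mathscr G)\ge1-\epsilon.$$

Consider any backward recursion that summarizes the remaining game by its value as a function of the CIB. It returns the same answer on twins. In case (ii) its worst-case error is therefore at least $1/2$, which is the error of always answering $1/2$.

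The two theorems give the following types.

| Type | Conditions | Program of [1] | Other recursions on CIB value functions |
|---|---|---|---|
| I | 1, 2 and 3 hold | exact | correlated program is also exact |
| II | 1 and 2 hold, 3 fails | worst-case error 1 | correlated program is exact |
| III | 1 or 2 fails | worst-case error 1 | worst-case error at least $1/2$ |

*Remark 1.* The types describe information structures. A particular game on a structure of Type II or III may still be solved exactly by (1), for instance because its dynamics satisfy Assumption 2 of [1].

## V. Special Cases

Let $T\ge2$ in this section.

*a) Delayed sharing:* Suppose each player knows its own history, and knows all observations and actions up to time $t-d$. If $d=1$, all players of Team 2 are exposed and the structure is of Type I. It is also of Type I if $N_1=N_2=1$. In every other case it is of Type III: Condition 1 fails if $N_2\ge2$, and Condition 2 fails if $N_1\ge2$. So with three or more players, the one-step delay in [1, Section IV-A] cannot be raised to two.

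*b) One family containing all three types:* Let Team 1 be a single player $k$ and let Team 2 be $\{a,b\}$. For an integer $d\ge0$, set
$$
\begin{aligned}
I_t^a&=\{Y^a_{1:t},\,Y^b_{1:t},\,U^2_{1:t-1}\},\\
I_t^b&=\{Y^a_{1:t-d},\,Y^b_{1:t},\,U^2_{1:t-1}\},\\
I_t^k&=\{Y^k_{1:t},\,U^k_{1:t-1},\,Y^b_{1:t-1},\,U^b_{1:t-1},\,Y^a_{1:t-2},\,U^a_{1:t-2}\}.
\end{aligned}
$$
For $d=0$ both $a$ and $b$ are concealed, and the type is II. For $d=1$ only $a$ is concealed, and the type is I. For $d\ge2$ Condition 1 fails, and the type is III. Both faster and slower sharing within Team 2 destroy the exactness of (1).

The case $d=1$ is not covered by the criteria of [1]. Team 2 controls the CIB through the hidden action of $a$. Games on this structure also need not have a value. For example, let all three players choose a bit at time 1 without information, with cost $\mathbf 1\{U_1^a=U_1^b\ne U_1^k\}$. The upper and lower values are $1/2$ and $1/4$.

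*c) One informed player:* In [1, Section V], one member of Team 1 sees everything. Its teammate and the single adversary see only the actions and the adversary's observations. This structure is of Type I for the upper value. With the teams exchanged, Condition 1 fails, so it is of Type III for the lower value.

## VI. Conclusions

For players with perfect recall, we classified information structures according to whether the upper value can be computed by recursion on CIB value functions. The program of [1] is exact for all games precisely on Type I. The correlated program is exact on Types I and II, and no such recursion is exact on Type III.

Our results concern values rather than the recovery of min-max strategies. They do not exclude recursions on states richer than the CIB. We leave open the classification for players with imperfect recall, and the worst-case error for alphabets of a given size.

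## Appendix A: Proof of Lemma 1

Let $A_t(g_{1:t-1})$ be the right side of (3) with the laws before time $t$ held fixed, so that $A_{T+1}=J$. We claim that
$$A_t(g_{1:t-1})=\mathbb E\Big[\sum_{s<t}c_s\Big]+\mathbb E[V_t^u(\Pi_t)].$$
This holds at $T+1$. Suppose it holds at $t+1$, and fix $g_{1:t-1}$. This fixes the probability of each realization $h$ of $C_t$ and, when that probability is positive, the belief $\pi_h$.

Choosing $g_t^i$ amounts to choosing one prescription $\gamma_h^i$ for each $h$. By Bayes' rule, the next belief at $(h,z)$ is $F_t(\pi_h,\gamma_h^{1:2},z)$. Hence
$$A_{t+1}(g_{1:t})=\mathbb E\Big[\sum_{s<t}c_s\Big]+\sum_h\mathbb P(h)\,w_t(\pi_h,\gamma_h^{1:2}).$$
Different terms involve different prescriptions, so the min-max can be taken term by term. This proves the claim at $t$, and $t=1$ gives (3).

The argument does not use the product form of $\gamma^2$, so it also applies to the correlated program. ∎

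## Appendix B: Proofs of Theorems 1(i) and 2(i)

We use two classical results.

- *Kuhn's theorem* [15]. For a player with perfect recall in a finite game, every mixed strategy has a behavioral strategy inducing the same distribution of play against all strategies of the others, and conversely.
- *The minimax theorem* [16]. Min and max commute for a continuous convex-concave function on a product of compact convex sets.

### A. Passing to the Closure

Let $\hat A$ be the right side of (3) for $\hat{\mathscr G}$, with the restriction that a player of Team 2 uses a pure law whenever it is exposed in $\mathcal I$.

**Lemma 2.** *Under Condition 1, $S^u(\hat{\mathscr G})=S^u(\mathscr G)$. If Condition 3(i) also holds, then $S^u(\mathscr G_e)\ge\hat A$.*

*Proof.* Consider a strategy $\hat g^2$ in $\hat{\mathscr G}$ with the following property. Each action $U_s^a$ with $s<T$ either comes from a pure law, or belongs to $I^b_{s+1}$ for every $b$ in Team 2.

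A player $b$ can then reconstruct $U^2_{1:t-1}$ from $I_t^b$, in order of increasing $s$. An action of the second kind is observed. An action of the first kind is a known function of earlier actions of Team 2 and of the external variables in $I_s^a$. Those variables lie in $I_t^b$ by Condition 1.

Substituting the reconstruction into $\hat g_t^2$ gives a law $g_t^2$ for $\mathscr G$ that depends only on $\hat g^2_{1:t}$. The strategies $g^2$ and $\hat g^2$ have the same cost against every $g^1$.

Applied to pure best responses, this gives $S^u(\mathscr G)\ge S^u(\hat{\mathscr G})$. The reverse inequality holds because Team 2 has more information in $\hat{\mathscr G}$.

Under Condition 3(i), every strategy allowed in $\hat A$ has the stated property. Since $g_t^2$ depends only on $\hat g^2_{1:t}$, the maximizer in (3) can translate its choices one stage at a time. This gives $S^u(\mathscr G_e)\ge\hat A$. ∎

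### B. Exchanging the Order of Optimization

Assume Conditions 1 and 2, and work in $\hat{\mathscr G}$. Fix $t$, all laws before time $t$, and $g_t^1$. Write $\rho$ for the law of Team 2 at time $t$, and put
$$\sigma=g^1_{t+1:T},\qquad \tau=g^2_{t+1:T},\qquad \Phi(\rho,\sigma)=\max_\tau J.$$

Let $\mathcal R_t$ be a compact set of correlated laws that contains all pure laws. Suppose that, for every $t$ and every choice of the fixed laws,
$$\max_{\rho\in\mathcal R_t}\min_\sigma\Phi(\rho,\sigma)=\min_\sigma\max_\rho\Phi(\rho,\sigma).\tag{4}$$
The maximum on the right is attained at a pure law, so it is the same over pure, ordinary or correlated laws. Backward induction then shows that the alternating expression (3), with $g_t^2\in\mathcal R_t$, equals $S^u(\hat{\mathscr G})$. At $t=T$, identity (4) is immediate. Let $t<T$.

Let $\iota$ denote a realization of $\bigcup_a\hat I_t^a$, and let $u$ be a joint action of Team 2. By Condition 1 and the definition of the closure, every player of Team 2 knows $(\iota,u)$ after time $t$. So $\tau$ can be optimized separately for each pair, and
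$$\Phi(\rho,\sigma)=\sum_{\iota,u}\rho(u\mid\iota)\,\phi_{\iota,u}(\sigma).\tag{5}$$
Here $\phi_{\iota,u}(\sigma)$ is the maximum over $\tau$ of $\mathbb E[\mathbf 1\{\iota\text{ occurs}\}\sum_s c_s]$ when Team 2 is forced to play $u$ at time $t$.

If $N_1=1$, Kuhn's theorem lets us treat $\sigma$ as a mixed strategy. Each $\phi_{\iota,u}$ is then a maximum of finitely many linear functions, so it is convex and continuous.

### C. Proof of Theorem 1(i)

A player exposed in $\mathcal I$ remains exposed in the closure. Indeed, earlier actions of exposed players are known to all of Team 1. Earlier actions of concealed players were already in the player's information, by Condition 3(i) and perfect recall.

Let $d$ be the part of $\iota$ held by the players exposed at time $t$, and let $e$ be their joint action. Let $\eta(e\mid d)$ be the product of their laws. All of Team 1 knows $(d,e)$ after time $t$. Thus $\sigma$ splits into components $\sigma_{d,e}$ that can be chosen separately, and $\phi_{\iota,u}$ depends only on the corresponding component.

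By Condition 3(ii), at most one player is concealed at time $t$. If there is one, it knows all of $\iota$ by Condition 3(iii), so its law splits into components $\lambda_d$. Now (5) becomes
$$\Phi(\rho,\sigma)=\sum_{d,e}\eta(e\mid d)\,\Phi_{d,e}(\lambda_d,\sigma_{d,e}),$$
where $\Phi_{d,e}$ is affine in $\lambda_d$. The variable $\lambda_d$ is absent if nobody is concealed.

Each $\Phi_{d,e}$ has a value
$$v_{d,e}=\max_{\lambda_d}\min_{\sigma_{d,e}}\Phi_{d,e}=\min_{\sigma_{d,e}}\max_{\lambda_d}\Phi_{d,e}.$$
This is trivial if nobody is concealed. Otherwise $N_1=1$ by Condition 2, and the minimax theorem applies.

Let $M$ be the maximum of $\sum_{d,e}\eta(e\mid d)v_{d,e}$ over the laws of the exposed players. It is attained by pure laws, say $e=e^*(d)$. Suppose Team 2 uses these laws and takes each $\lambda_d$ optimal for $\Phi_{d,e^*(d)}$. Then $\Phi\ge M$ for every $\sigma$. If Team 1 takes each $\sigma_{d,e}$ optimal for $\Phi_{d,e}$, then $\Phi\le M$ for every $\rho$.

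This proves (4) for the laws allowed in $\hat A$. By (2) and Lemma 2,
$$S^u(\mathscr G)\ge S^u(\mathscr G_e)\ge\hat A=S^u(\hat{\mathscr G})=S^u(\mathscr G).\qquad∎$$

### D. Proof of Theorem 2(i)

Let $\mathcal R_t$ be the convex set of all correlated laws. If $N_1=1$, identity (4) follows from (5) and the minimax theorem. If $N_1\ge2$, everyone in Team 2 is exposed. The preceding proof then gives (4) with pure laws on the left, and hence with $\mathcal R_t$.

By Lemmas 1 and 2, $S^c(\mathscr G)=S^u(\hat{\mathscr G})=S^u(\mathscr G)$. ∎

## Appendix C: Four Games

Fix an integer $m\ge3$. In each game below, $t<T$ and every variable not mentioned has a singleton alphabet. The observations mentioned are independent uniform components of the state. The state stores all variables generated so far, and the only nonzero cost is at time $t+1$.

We use two principles.

- To bound $S^u(\mathscr G)$ from below, we may let Team 2 draw a pure strategy at random, since a maximum is at least an average.
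- To bound $S^u(\mathscr G_e)$ from above, we may let each law of Team 1 depend on all strictly earlier laws, by Lemma 1.

### A. The Index Game

Let $n=m^9$ and $\mathcal Y=[m]^{\mathbb Z_n}$. Call $E\subseteq\mathcal Y$ *small* if $|E|\le|\mathcal Y|/m^2$.

**Lemma 3.** *Let $Y\in\mathcal Y$, $U\in[m]$ and $Q$ have any joint law, where $Q$ takes at most $m$ values. There are a set $L\subseteq\mathbb Z_n$ with $|L|\le m^7$ and a small set $E$ such that every function $j(\cdot)$ satisfies*
$$\mathbb P\big(Y_{j(Q)}=U,\ j(Q)\notin L\big)\le 2/m+\mathbb P(Y\in E).$$

*Proof.* Inner products below use the uniform measure on $\mathcal Y$. Fix $(q,u)$ of positive probability, and let $f$ be the density of $Y$ given $(Q,U)=(q,u)$. The set $E_{q,u}=\{f>m^4\}$ has measure at most $m^{-4}$. Let $\bar f$ equal $f$ outside this set and zero on it. Then $\langle\bar f,1\rangle\le1$ and $\|\bar f\|^2\le m^4$.

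The functions $\chi_j(y)=\mathbf 1\{y_j=u\}-1/m$ are orthogonal, and $\|\chi_j\|^2\le1/m$. Bessel's inequality gives $\sum_j\langle\bar f,\chi_j\rangle^2\le m^3$. So the set $L_{q,u}=\{j:\langle\bar f,\chi_j\rangle>1/m\}$ has at most $m^5$ elements. For $j\notin L_{q,u}$,
$$\mathbb P(Y_j=u,\ Y\notin E_{q,u}\mid q,u)=\langle\bar f,1\rangle/m+\langle\bar f,\chi_j\rangle\le2/m.$$
Take $L$ and $E$ to be the unions over the at most $m^2$ pairs $(q,u)$. ∎

**Lemma 4.** *Let $a\ne b$ be in Team 2, let $k$ be in Team 1, and let $y\in I_t^a$ be external. Suppose one of the following holds:*

1. *$y\notin I^b_{t+1}$;*
2. *$N_1=1$, $y\notin I_t^b$ and $U_t^b\notin I^k_{t+1}$;*
3. *$N_1=1$, $y\notin I_t^b$, and $I_t^b$ contains an observation $z\notin I_t^a\cup I_{t+1}^k$.*

*Then some normalized game has $S^u(\mathscr G)\ge1-1/m$ and $S^u(\mathscr G_e)\le3/m$. In case 1 it has a twin $\mathscr G'$, with costs in $[0,1+2/m]$, such that $S^u(\mathscr G')\le3/m$. The closures are also twins.*

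*Proof.* Let $y$ take values in $\mathcal Y$. At time $t$, player $a$ chooses $u\in[m]$. Player $b$ chooses $w\in\mathbb Z_n$, at time $t+1$ in case 1 and at time $t$ otherwise. In case 3, let $z\in\mathbb Z_n$ and $j=w-z$. In the other cases, let $j=w$. At time $t+1$, player $k$ chooses $L\subseteq\mathbb Z_n$ with $|L|\le m^7$. The cost is
$$\mathbf 1\{y_j=u,\ j\notin L\}.$$

*Upper value.* Team 2 draws $j$ uniformly in advance. Player $a$ plays $y_j$, and $b$ plays the $w$ that produces $j$.

The list $L$ is a function of $u$, of $y$, of the private randomness of $k$, and in case 3 of $w=j+z$. The index $j$ is independent of the collection of these variables other than $u$. Given that collection, at most $m$ lists are possible. Hence $\mathbb P(j\in L)\le m^8/n=1/m$.

*Expanded game.* If Team 1 chooses $y$, it chooses uniformly. The laws before time $t+1$ determine the law of $(y,u)$. Player $k$ plays the list given by Lemma 3 with $Q=u$.

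In each case, $j$ is conditionally independent of $y$ given $u$. In case 1 this is because $b$ sees at most $u$. In cases 2 and 3, $j$ is independent of $(y,u)$. So the expected cost is at most $2/m+1/m^2\le 3/m$.

*The twin in case 1.* In $\mathscr G'$, player $b$ also chooses a small set $E$ at time $t+1$. Player $k$ has an extra action $\star$, whose cost is $2/m+\mathbf 1\{y\in E\}$. The other costs are unchanged.

A pure strategy of $b$ uses at most $m$ sets $E$. So making $y$ uniform and playing $\star$ gives $S^u(\mathscr G')\le3/m$.

At time $t+1$ only $k$ and $b$ have a choice. Both remaining games therefore have a value at every belief $\pi$. The value in $\mathscr G'$ is no larger than in $\mathscr G$, since $k$ may avoid $\star$.

For the converse, fix $\pi$ and a prescription of $k$ in $\mathscr G'$. Let $\Omega$ be the event that $k$ plays $\star$; we may assume that it has positive probability. The private information $Q$ of $b$ takes at most $m$ values. Apply Lemma 3 to the law of $(y,u,Q)$ given $\Omega$, obtaining $L$ and $E$, and replace $\star$ by $L$. The new prescription costs no more against any pure rule $j(\cdot)$ in $\mathscr G$ than the old one costs against $(j(\cdot),E)$ in $\mathscr G'$. So the values are equal.

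This argument holds whether or not $b$ sees $u$, so it applies to the closures as well. ∎

### B. The Coordination Game

**Lemma 5.** *If Condition 2 fails, there are twins with costs in $[0,1+1/m]$ such that $S^u(\mathscr G)\ge1-2/m$ and $S^u(\mathscr G')\le2/m$. Their closures are also twins.*

*Proof.* There are $t<T$, a player $a$ of Team 2, players $k\ne k'$ of Team 1, and a variable $z\in(I_t^a\cup\{U_t^a\})\setminus I^k_{t+1}$. If $z$ is an action of Team 2, replace $t$ and $a$ by its time and its owner. Perfect recall ensures that still $z\notin I^k_{t+1}$. So we may assume that either $z=U_t^a$ or $z$ is external.

Let $\mathcal D$ be the family of subsets of $[m^2]$ with at most $m$ elements. Put $r=|\mathcal D|$ and $n=m^2r$. Player $a$ determines a set $D\in\mathcal D$ at time $t$ as follows.

- If $z=U_t^a$, it chooses $D$ directly.
- If $z$ is external, then $z$ takes values in $[n]$. Player $a$ chooses a map $u:[n]\to\mathcal D$, and $D=u(z)$.

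If $z$ is an action of Team 1 at a time $s<t$, then $a$ also chooses at time $s$ a set $W\subseteq[n]$ with $|W|\le mr$. We call the event $z\in W$ an *alarm*. In the other cases there is no alarm.

At time $t+1$, players $k$ and $k'$ choose $v,v'\in[m^2]$. The cost in $\mathscr G$ is 1 if there is an alarm, if $v\ne v'$, or if $v\in D$. Otherwise it is 0.

*Upper value.* Fix $g^1$. If $z$ is an action of Team 1, let $W$ be the set of its values with probability above $1/(mr)$. Then, whenever $z$ is external, each value that raises no alarm has probability at most $1/(mr)$.

Player $k$ does not see $z$. The distribution of $v$ therefore depends only on $u$, and it is constant if $z=U_t^a$. Let $D^*(u)\in\mathcal D$ be the set of values of $v$ with probability above $1/m$. Given the history, $v$ and $v'$ are independent. So whenever $D=D^*(u)$, the conditional probability of $v=v'\notin D$ is at most $1/m$.

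If $z=U_t^a$, player $a$ simply chooses this set. If $z$ is external, let
$$B=\{z\in[n]:\ u(z)\ne D^*(u)\text{ for every map }u\}.$$
If $|B|\ge r$, some map $u$ sends $B$ onto $\mathcal D$. It then sends some element of $B$ to $D^*(u)$, a contradiction. So $|B|<r$, and the probability that $z\in B$ without an alarm is at most $1/m$. For $z\notin B$, player $a$ chooses a map with $u(z)=D^*(u)$. Thus $S^u(\mathscr G)\ge1-2/m$.

*The twin.* In $\mathscr G'$, both $k$ and $k'$ have an extra action $\star$. If both use it, the cost is $1/m+\mathbf 1\{\text{alarm}\}$. If exactly one uses it, the cost is 1. Let both play $\star$, and let $z$ be uniform if Team 1 chooses it. This gives $S^u(\mathscr G')\le2/m$.

Only Team 1 has a choice at time $t+1$, so $V^u_{t+1}=V^l_{t+1}$ in each game. The extra actions cannot raise this value.

Conversely, fix a belief and prescriptions in $\mathscr G'$. Let $\Omega$ be the event that both players use $\star$. Since $|D|\le m$, some $v_0\in[m^2]$ satisfies $\mathbb P(\Omega,\ v_0\in D)\le\mathbb P(\Omega)/m$. Replacing $\star$ by $v_0$ in both prescriptions does not increase the expected cost. So the value functions agree. The same argument applies to the closures. ∎

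### C. The Matching Game

In the next two lemmas, Team 1 is a single player $k$. We are given $a\ne b$ in Team 2 and a time $t'\in\{t,t+1\}$ with $U_t^a\notin I^b_{t'}$. The last requirement is automatic when $t'=t$.

**Lemma 6.** *If neither $U_t^a$ nor $U^b_{t'}$ belongs to $I^k_{t+1}$, some normalized game has $S^u(\mathscr G)\ge1-1/m$ and $S^u(\mathscr G_e)\le1/m$.*

*Proof.* Player $a$ chooses $u\in[m^2]$ at time $t$, and $b$ chooses $w\in[m^2]$ at time $t'$. At time $t+1$, player $k$ chooses $L\subseteq[m^2]$ with $|L|\le m$. The cost is $\mathbf 1\{u=w\notin L\}$.

A common uniform choice $u=w$ gives expected cost at least $1-1/m$. In the expanded game, $k$ lists the values of $u$ with probability above $1/m$. Since $u$ and $w$ are then independent, the expected cost is at most $1/m$. ∎

### D. The Harmonic Game

Here $k$ may see both actions, and $a$ and $b$ share a secret that they could use to correlate their choices.

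**Lemma 7.** *If some variable $z\in I_t^a\cap I^b_{t'}$ is not in $I^k_{t+1}$, some normalized game has $S^u(\mathscr G)\ge1-2/m$ and $S^u(\mathscr G_e)\le2/m$.*

*Proof.* By perfect recall, $z$ is an observation or an action of Team 2 taken before time $t$. Choose $n$ with $H_n=\sum_{j\le n}1/j\ge m^4$. For $\xi\in\mathbb Z_n$, let $\bar\xi\in[n]$ be its representative, and define the distribution
$$\mu(\xi)=\frac1{\bar\xi H_n}.$$

Let $z$ take values in $\mathbb Z_n$. The moves are as follows.

- At time $t$, player $k$ chooses $W\subseteq\mathbb Z_n$ with $|W|\le n/m$, and $a$ chooses $u\in\mathbb Z_n$.
- At time $t'$, player $b$ chooses $w\in\mathbb Z_n$.
- At time $t+1$, player $k$ chooses a family $(L_x)_{x\in\mathbb Z_n}$ of subsets of $\mathbb Z_n$ with $\mu(L_x-x)\le1/m$ for all $x$.

The cost is $\mathbf 1\{u=w,\ z\notin W\cup L_u\}$.

*Upper value.* Team 2 makes $z$ uniform if it chooses $z$. It draws an independent $\xi\sim\mu$ in advance and plays $u=w=z-\xi$.

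The set $W$ is independent of $(z,\xi)$, so $\mathbb P(z\in W)\le1/m$. The pair $(W,u)$ is independent of $\xi$, and hence so is $L_u-u$. Therefore $\mathbb P(z\in L_u)=\mathbb P(\xi\in L_u-u)\le1/m$.

*Expanded game.* The laws before time $t$ determine the law $\nu$ of $z$. Player $k$ takes $W=\{z:\nu(z)>m/n\}$.

At time $t+1$, it also knows the law $\alpha(u\mid z)$ used by $a$. Put
$$S_u=\{z:\alpha(u\mid z)>1/m\},\qquad L_u=\{z\in S_u:\ \overline{z-u}>|S_u|/m^3\}.$$
These sets are allowed, because $\mu(L_u-u)\le m^3/H_n\le1/m$. Each $z$ lies in at most $m$ of the sets $S_u$, so
$$\sum_u|S_u\setminus L_u|\le\sum_u|S_u|/m^3\le n/m^2.$$

Given $z$, the actions $u$ and $w$ are independent, since $b$ does not see $u$ and $W$ is deterministic. Hence $\mathbb P(u=w,\ z\notin S_u)\le1/m$. Also,
$$\mathbb P(z\in S_u\setminus L_u,\ z\notin W)\le\frac mn\sum_u|S_u\setminus L_u|\le\frac1m.$$
The cost is 1 only if one of these two events occurs, so its expectation is at most $2/m$. ∎

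## Appendix D: Proofs of Theorems 1(ii) and 2(ii)

### A. Condition 1 or Condition 2 Fails

If Condition 1 fails, case 1 of Lemma 4 applies. The two players involved are distinct by perfect recall. If Condition 2 fails, Lemma 5 applies. Dividing the costs of both twins by $1+2/m$ and taking $m$ large proves Theorem 2(ii).

Program (1) gives the same output on twins. By (2),
$$S^u(\mathscr G_e)=S^u(\mathscr G'_e)\le S^u(\mathscr G')\le\epsilon.$$
This proves Theorem 1(ii) for these structures.

### B. Only Condition 3 Fails

Some player is concealed, so Condition 2 forces Team 1 to be a single player $k$. It suffices to show that Lemma 4, 6 or 7 applies.

For a given $t$, call a variable *secret* if it is not in $I^k_{t+1}$. A secret variable known to a player of Team 2 at time $t$ is either an observation or an earlier action of Team 2. In the latter case, its owner was concealed when the action was taken.

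*Case 1: Condition 3(i) fails.* Choose a violation $(t,a,b)$ with $t$ minimal. If $U_t^a$ is secret, Lemma 6 applies with $t'=t+1$.

Otherwise $I_t^a$ contains a secret variable $z$, because $a$ is concealed. If $z$ is an observation, then $z\in I^b_{t+1}$ by Condition 1. If $z$ is an earlier action of Team 2, then $z\in I^b_{t+1}$ by the minimality of $t$ and perfect recall. So Lemma 7 applies with $t'=t+1$.

*Case 2: Condition 3(i) holds at all times.* Choose a violation $(t,a,b)$ of Condition 3(ii) or 3(iii). If $I_t^a\cap I_t^b$ contains a secret variable, Lemma 7 applies with $t'=t$.

Suppose it contains none. By Condition 3(i), any secret earlier action of Team 2 would be known to both players. So every secret variable in $I_t^a\cup I_t^b$ is an observation known to exactly one of them.

Suppose first that Condition 3(iii) fails, so that some external $y$ lies in $I_t^b\setminus I_t^a$. Since $a$ is concealed, either $U_t^a$ is secret or $I_t^a\setminus I_t^b$ contains a secret observation. Then case 2 or case 3 of Lemma 4 applies, with $a$ and $b$ exchanged.

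Otherwise Condition 3(ii) fails, so $b$ is concealed too. If some external variable lies in $I_t^a\setminus I_t^b$, the preceding paragraph applies with the roles reversed. If none does, then $a$ and $b$ know the same external variables at time $t$. Neither of them then knows a secret variable. Both are concealed, so both $U_t^a$ and $U_t^b$ are secret, and Lemma 6 applies with $t'=t$.

Taking $m\ge3/\epsilon$ completes the proof of Theorem 1(ii). ∎
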